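# Exact Motion Range and Lipschitz Motion Prediction for Unicycle Control by Angular Feedback Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** To move safely among obstacles, a mobile robot needs to know which region its feedback controller will sweep on the way to a goal. For unicycle control by angular feedback linearization, Tarshahani, İşleyen and Arslan bounded this region by a triangle, assuming constant gains with the linear gain at most the angular gain. In this paper, we determine the region exactly, in terms of sine and cosine integrals. The result covers all positive constant gains, as well as the class of time-varying gains whose ratio stays in a given compact positive interval. For constant gains, we show that the triangle is valid for all states precisely when the gain ratio is below $\pi/\mathrm{Si}(\pi)\approx1.696$. The exact range jumps when the goal is directly beside the robot. We therefore construct a locally Lipschitz, positively inclusive prediction that equals the exact range unless the heading is within a chosen angle $\delta$ of such a state. For a fixed gain interval, the least Lipschitz constant in orientation that permits this is $W_0/\delta+O(1)$ per unit goal distance, where $W_0$ is the size of the jump. Finally, we compute the distance from a constant-gain trajectory to a line segment by bisection, and apply the results to safe path following.

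## I. Introduction

A mobile robot that chases a moving local goal must check continually that its remaining motion is free of collisions. Feedback motion prediction provides such a check by enclosing the future closed-loop trajectory in an explicit set [1]–[3]. Excess in this set can make a safe motion look unsafe. The set should also depend continuously on the state and the goal, because its clearance determines how fast the goal may move [4].

In this paper, we study unicycle control by angular feedback linearization [5] and replace the triangular motion bound of [1] by the exact motion range. We remove the gain ordering assumed there and allow the gain ratio to vary in time within a known interval. We then determine how much accuracy must be given up to make the prediction Lipschitz continuous.

### A. Motivation and Relevant Literature

Explicit unicycle motion bounds have become tighter as they have used more of the closed-loop geometry. İşleyen, van de Wouw and Arslan improved Lyapunov balls to cones [2] for the controller of [6], and obtained triangles for an adaptive headway controller [3].

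The closest work to ours is by Tarshahani, İşleyen and Arslan [1]. They express the total turning under angular feedback linearization through the sine integral. For constant linear and angular gains $\kappa_v\le\kappa_\omega$, they show that the trajectory stays in the triangle bounded by the initial heading line, the final heading line and the line to the goal. Reflecting the triangle gives a continuous diamond-shaped prediction. They use the exact trajectory only as a numerical benchmark, describing it as lacking a closed form, discontinuous in the goal, and expensive for collision checking. We address these three difficulties.

Later work gives convex bounds for a different pose controller [7] and safe goal regions based on barrier functions [8]. We know of no work that determines the exact range for the controller of [1]. Closed-form trajectories for another unicycle feedback appear in [9], and safety margins based on predicted trajectories are standard for reference governors [10].

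Several of our tools are borrowed. The angular integral and the reflection about the goal line come from [1], and the time governor comes from [4]. Splitting a curve at its curvature extrema is common in geometric computing [11], and our root isolation uses a classical Wronskian argument [12].

### B. Contributions and Organization of the Paper

Section II describes the controller and recalls the known bounds. Section III determines the exact motion range (Proposition 1) and the exact domain of validity of the triangle (Proposition 2). It then presents our main results: a Lipschitz prediction that is exact outside an arbitrarily thin band of headings (Proposition 3), and bounds on the best possible Lipschitz constant that match up to an additive term (Proposition 4). It ends with a distance algorithm for constant-gain trajectories (Proposition 5). Section IV applies these results to path following, and Section V concludes. Appendix I contains the proofs, and Appendix II treats robots that move in one direction only.

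## II. Unicycle Dynamics & Control

In this section, we fix the model, the controller and the class of gains, and state the results of [1] with which we compare.

### A. Kinematic Unicycle Robot Model

We identify the plane with $\mathbb C$. A unicycle with position $x\in\mathbb C$ and orientation $\theta$ obeys

$$\dot x=ve^{i\theta},\qquad \dot\theta=\omega, \tag{1}$$

where $v$ and $\omega$ are the linear and angular velocity inputs.

We write $B$ for the closed unit disk. For nonempty compact sets $X,Y$, the excess of $X$ over $Y$ and the Hausdorff distance are

$$\mathrm{ex}(X,Y):=\max_{y\in X}\mathrm{dist}(y,Y),\qquad d_H(X,Y):=\max\{\mathrm{ex}(X,Y),\mathrm{ex}(Y,X)\}.$$

Since $d_H(X,Y)=\sup_y|\mathrm{dist}(y,X)-\mathrm{dist}(y,Y)|$, a Lipschitz bound in $d_H$ is a uniform Lipschitz bound on all point distances.

### B. Unicycle Control via Angular Feedback Linearization

For a goal $x^*$, let $z:=x-x^*$ and $r:=|z|$. The heading error $\psi\in[-\frac\pi2,\frac\pi2]$ is defined by $\psi\equiv\arg z-\theta\pmod\pi$, with $\psi:=0$ if $z=0$. The bidirectional controller of [1], based on [5], is

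$$v=-\kappa_v\,\mathrm{Re}(e^{-i\theta}z),\qquad \omega=\kappa_\omega\psi+\tfrac{\kappa_v}{2}\sin2\psi. \tag{2}$$

Because $e^{-i\theta}z=\pm re^{i\psi}$, the closed loop for a fixed goal is

$$\dot z=-\kappa_v\cos\psi\;e^{-i\psi}z,\qquad \dot\psi=-\kappa_\omega\psi. \tag{3}$$

We call a state *sideways* if $|\psi|=\frac\pi2$. Two motions leave such a state, one for each sign of $\psi$, and our statements hold for either choice.

**Definition 1** (Admissible Gains). Fix $\Lambda=[\lambda_1,\lambda_2]$ with $0<\lambda_1\le\lambda_2$. Bounded measurable gains $\kappa_v,\kappa_\omega:[0,\infty)\to(0,\infty)$ are *admissible* if $\int_0^\infty\kappa_\omega\,dt=\infty$ and $\kappa_v(t)/\kappa_\omega(t)\in\Lambda$ for all $t$.

Under admissible gains, $r$ and $|\psi|$ decrease to zero by (3). Constant gains with ratio $\lambda=\kappa_v/\kappa_\omega$ are covered by $\Lambda=\{\lambda\}$. A nontrivial interval arises, for example, when a speed limit is enforced in a bounded workspace by replacing $\kappa_v$ with $\min\{\kappa_v,v_{\max}/r\}$.

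For constant gains, the signed total turning is [1, Prop. 1]

$$\Theta=\psi+\tfrac\lambda2\,\mathrm{Si}(2\psi),\qquad \mathrm{Si}(a):=\int_0^a\frac{\sin b}{b}\,db. \tag{4}$$

For all positive constant gains, the future trajectory lies in the cone [1, Prop. 3]

$$\mathcal M_C:=\mathrm{conv}\big(\{x\}\cup(x^*+r\sin|\psi|\,B)\big). \tag{5}$$

Let $\hat x$ be the intersection of the initial heading line $x+\mathbb Re^{i\theta}$ and the final heading line $x^*+\mathbb Re^{i(\theta+\Theta)}$. The triangular bound [1, Prop. 2] states that the trajectory lies in $\mathrm{conv}(x,x^*,\hat x)$ if $\lambda\le1$. The diamond $\mathcal M_D$ is the convex hull of this triangle and its reflection about the *goal line* through $x$ and $x^*$. Of these results, our proofs rely only on (5).

## III. Exact Unicycle Motion Range and Motion Prediction

In this section, we first find the set of positions that the robot can visit. We then enlarge it near the sideways states to obtain a continuous prediction.

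### A. Exact Unicycle Motion Range

The radial part of (3) can be integrated just as the angular part is in [1]. Put

$$\mathrm{Cin}(a):=\int_0^a\frac{1-\cos b}{b}\,db,\qquad E:=\mathrm{Cin}+i\,\mathrm{Si},$$

and define, for $u\in[0,1]$,

$$\gamma_\lambda(\psi,u):=u^\lambda\exp\Big(\tfrac\lambda2\big[E(2\psi)-E(2\psi u)\big]\Big). \tag{6}$$

**Lemma 1** (Closed-Form Trajectory). *For positive constant gains with ratio $\lambda$, the motion with initial position $x_0$ and heading error $\psi_0$ is*

$$x(t)=x^*+(x_0-x^*)\,\gamma_\lambda(\psi_0,e^{-\kappa_\omega t}).$$

*Moreover, $|\gamma_\lambda|\le1$, $|\partial_\psi\gamma_\lambda|\le\lambda$, and $\gamma_\lambda(-\psi,u)=\overline{\gamma_\lambda(\psi,u)}$.*

*Proof.* See Appendix I-A.

Varying the gains during the motion produces new trajectories, but it turns out to produce no new positions. Define the compact sets

$$F(\psi):=\{\gamma_\lambda(\psi,u):\lambda\in\Lambda,\ u\in[0,1]\},\qquad \mathcal M_F:=x^*+zF(\psi).$$

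**Proposition 1** (Exact Motion Range). *For every $\Lambda$, state and goal, the positions visited under all admissible gains, together with the goal, form exactly the set $\mathcal M_F$. Its boundary is contained in the closures of the two constant-gain trajectories with ratios $\lambda_1$ and $\lambda_2$.*

*Proof.* See Appendix I-B.

We can also decide exactly when the triangle of [1] is valid.

**Proposition 2** (Validity of the Triangular Bound). *Let the gains be constant and $\psi\ne0$. The point $\hat x$ exists and $\mathrm{conv}(x,x^*,\hat x)$ contains the trajectory if and only if $|\Theta|<\pi$. This holds for all such states if and only if*

$$\kappa_v/\kappa_\omega<\pi/\mathrm{Si}(\pi)\approx1.696 .$$

*If $|\Theta|<\pi$ for the ratio $\lambda_2$, then the triangle for $\lambda_2$ contains all of $\mathcal M_F$.*

*Proof.* See Appendix I-C.

### B. Unicycle Motion Range Prediction

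The exact range jumps at a sideways state, where $F(\frac\pi2)$ is exchanged for its mirror image $F(-\frac\pi2)$. In [1], the corresponding jump is removed by symmetrizing at every state. Let $\Gamma(\psi):=\gamma_{\lambda_2}(\psi,[0,1])$ be the trajectory with the largest gain ratio. Symmetrizing it gives the convex sets

$$K(\psi):=\mathrm{conv}\big(\Gamma(\psi)\cup\Gamma(-\psi)\big),\qquad \mathcal M_K:=x^*+zK(\psi).$$

**Lemma 2** (Smallest Symmetric Convex Bound). *The set $\mathcal M_K$ is the smallest convex set that contains $\mathcal M_F$ and is symmetric about the goal line.*

*For $\psi>0$, follow $\Gamma(\psi)$ from $1$ until its direction of motion first equals $-i$, or until $0$ if this never happens. This arc is the graph of a concave function $g\ge0$ on an interval $[a_0,1]$, and*

$$K(\psi)=\{a+ib:\ a_0\le a\le1,\ |b|\le g(a)\}. \tag{7}$$

*Proof.* See Appendix I-D.

Symmetry is needed only at the sideways states, so we remove the extra points as the robot turns away from them. Two constants, depending only on $\Lambda$, measure the jump:

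$$W_0:=\mathrm{ex}\big(F(-\tfrac\pi2),F(\tfrac\pi2)\big),\qquad W:=\mathrm{ex}\big(K(\tfrac\pi2),F(\tfrac\pi2)\big).$$

Since $0\in F(\pm\psi)\subseteq K(\psi)\subseteq B$, we have $W_0\le W\le1$.

**Definition 2** (Tapered Motion Prediction). For $\delta\in(0,\frac\pi2]$, let

$$\tau(\psi):=\max\Big\{0,\ 1-\frac{\pi/2-|\psi|}{\delta}\Big\},\qquad \mathcal M_\delta:=\mathcal M_K\cap\big(\mathcal M_F+rW\tau(\psi)B\big). \tag{8}$$

This prediction keeps the three properties that [1] establishes for the diamond, while being exact outside a band of headings.

**Proposition 3** (Properties of the Tapered Prediction). *For every $\Lambda$ and $\delta\in(0,\frac\pi2]$, the following hold.*

1. *(Exactness) $\mathcal M_\delta=\mathcal M_F$ whenever $|\psi|\le\frac\pi2-\delta$.*
2. *(Inclusion Order) At every state, $\mathcal M_F\subseteq\mathcal M_\delta\subseteq\mathcal M_K\subseteq\mathcal M_C$. Also $\mathcal M_K\subseteq\mathcal M_D$ whenever $0<|\Theta|<\pi$, with $\Theta$ and $\mathcal M_D$ formed for the ratio $\lambda_2$.*
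3. *(Positive Inclusion and Radial Decay) Along every motion with admissible gains and a fixed goal, $\mathcal M_\delta(t')\subseteq\mathcal M_\delta(t)$ for $t'\ge t$, and $\mathrm{ex}(\mathcal M_\delta(t),\{x^*\})\to0$. The same holds for $\mathcal M_F$ and $\mathcal M_K$.*
4. *(Lipschitz Continuity) With $L=W/\delta+2\lambda_2$, the predictions for any two states and goals satisfy*

$$d_H(\mathcal M_\delta,\mathcal M_\delta')\le|x^*-x^{*\prime}|+\big(1+\tfrac\pi2L\big)|z-z'|+L\min\{r,r'\}\,|\theta-\theta'|. \tag{9}$$

*Proof.* See Appendix I-E.

For $\Lambda=\{\lambda\}$, the prediction is thus the trajectory itself for all but a fraction $2\delta/\pi$ of the orientations. By contrast, the triangle and the diamond have positive area whenever $\psi\neq0$. The proposition remains true if $W$ is replaced by any upper bound, such as $1$.

A thinner band costs a larger Lipschitz constant, and this cost cannot be avoided. By a *prediction* we mean any assignment of a compact set $\mathcal M\supseteq\mathcal M_F$ to each state and goal. It is *$\delta$-exact* if $\mathcal M=\mathcal M_F$ for $|\psi|\le\frac\pi2-\delta$. It is *$L$-Lipschitz in orientation* if $d_H(\mathcal M(x,\theta),\mathcal M(x,\theta'))\le Lr|\theta-\theta'|$ for each fixed position and goal.

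**Proposition 4** (Accuracy versus Continuity). *For every $\Lambda$, we have $W_0>0$, and the following hold.*

1. *Every prediction that is $L$-Lipschitz in orientation satisfies, at every state,*
$$\mathrm{ex}(\mathcal M,\mathcal M_F)\ge r\big[W_0-(L+\lambda_2)(\tfrac\pi2-|\psi|)\big].$$
*If it is $\delta$-exact, then $L\ge W_0/\delta-\lambda_2$.*
2. *For every $\delta\in(0,\frac\pi4]$, some prediction has all four properties of Proposition 3 with $L=W_0/\delta+6\lambda_2$.*
3. *If $\lambda_2\le2\pi/\mathrm{Si}(\pi)\approx3.39$, then $W=W_0$. In this case, the constant of $\mathcal M_\delta$ itself is within $3\lambda_2$ of the least possible one.*

*Proof.* See Appendix I-F.

The lower bound assumes neither convexity nor positive inclusion. Requiring positive inclusion therefore costs nothing to leading order in $1/\delta$.

### C. Distance to Collision

The clearance of a trajectory can be found without sampling it densely, because its curvature has at most one interior extremum.

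**Proposition 5** (Distance to a Segment). *Consider a constant-gain trajectory with ratio $\lambda$, or a closed subarc of it, and a line segment $Y$. Assume exact evaluation of $\mathrm{Si}$, $\mathrm{Cin}$ and elementary functions. For $\varepsilon\in(0,1)$, their distance can be computed with error at most $\varepsilon r$ by at most $8(\lceil|\Theta|/\pi\rceil+2)$ bisections of explicit monotone functions, each with $\lceil3\lambda+\log_2(1/\varepsilon)\rceil$ steps.*

*Proof.* See Appendix I-G.

For the gains allowed in [1], at most 24 bisections are needed. By Proposition 1 and Lemma 2, the boundaries of $\mathcal M_F$ and $\mathcal M_K$ are each covered by two such arcs and at most one segment, all lying in the set. The same routine therefore gives the distance from either set to a segment that is not contained in it.

## IV. Safe Unicycle Path-Following Control

In this section, we use the new sets in the time governor of [4], as [1] does with the diamond.

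### A. Unicycle Safety Level

Let $\mathcal O\subset\mathbb C$ be the nonempty closed set of positions at which the robot is in collision. To avoid computing the intersection in (8), we use the safety level

$$\sigma:=\max\big\{\mathrm{dist}(\mathcal M_K,\mathcal O),\ \mathrm{dist}(\mathcal M_F,\mathcal O)-rW\tau(\psi)\big\}. \tag{10}$$

By (8), $0\le\sigma\le\mathrm{dist}(\mathcal M_\delta,\mathcal O)\le\mathrm{dist}(x,\mathcal O)$. By Proposition 3, $\sigma$ is never below the clearance of the cone, nor below that of the diamond when $0<|\Theta|<\pi$. It equals the true clearance of the motion range whenever $|\psi|\le\frac\pi2-\delta$.

### B. Time-Governed Safe Unicycle Path Following

Let $p:[0,s_{\max}]\to\mathbb C\setminus\mathcal O$ be a 1-Lipschitz path. The robot starts at $p(0)$ and applies (2) with the moving goal $x^*=p(s)$, where

$$\dot s=\min\{\kappa_\sigma\sigma,\ \kappa_s(s_{\max}-s)\},\qquad s(0)=0, \tag{11}$$

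and $\kappa_\sigma,\kappa_s>0$ are constants. The feedback (2) is discontinuous. The next statement concerns every locally absolutely continuous solution, and we do not study existence of solutions for a moving goal.

**Proposition 6** (Safe Path Following). *Let the gains be admissible, $L=W/\delta+2\lambda_2$, and $C=3+\frac\pi2L$. Every solution of (1), (2) and (11) on $[0,\infty)$ satisfies*

$$\mathrm{dist}(x(t),\mathcal O)\ge\mathrm{dist}(p(0),\mathcal O)\,e^{-C\kappa_\sigma t}>0,$$

*and $s(t)\to s_{\max}$ and $x(t)\to p(s_{\max})$.*

*Proof.* See Appendix I-H.

## V. Conclusions

We have replaced the triangular bound for unicycle control by angular feedback linearization with the exact motion range, for any compact positive interval of gain ratios. The range can be made Lipschitz continuous and positively inclusive by changing it only in a thin band of headings. We determined the least Lipschitz constant in orientation for such a change, up to an additive term independent of the band width.

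The results are analytical and concern the kinematic model without additive disturbances. Measuring the resulting travel times on a robot, and extending the exact range to models with acceleration limits, remain for future work.

## Appendix I: Proofs

If $z=0$, the sets $\mathcal M_F$, $\mathcal M_\delta$ and $\mathcal M_K$ equal $\{x^*\}$. If $\psi=0$, the motion is straight and they equal the segment $[x,x^*]$. Changing the sign of $\psi$ reflects the motion. When studying motions from one state to a fixed goal, we may thus assume $z\ne0$ and $\psi>0$.

In that setting, $\psi$ denotes the initial heading error and $\eta(t)$ the current one. We write

$$w(t):=z(t)/z(0)=e^{-\ell(t)+i\varphi(t)},\qquad \ell(0)=\varphi(0)=0,$$

with $\varphi$ continuous. Then (3) becomes

$$\dot\ell=\kappa_v\cos^2\eta,\qquad \dot\varphi=\kappa_v\sin\eta\cos\eta,\qquad \dot\eta=-\kappa_\omega\eta, \tag{12}$$

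and

$$\dot w=\kappa_v|w|\cos\eta\;e^{i\alpha},\qquad \alpha:=\pi+\varphi-\eta. \tag{13}$$

The direction angle $\alpha$ is strictly increasing and starts at $\pi-\psi$.

### A. Proof of Lemma 1

We have $\eta(t)=\psi u$ with $u=e^{-\kappa_\omega t}$, and $\cos\eta\,e^{-i\eta}=\frac12(1+e^{-2i\eta})$. Integrating (3) gives

$$-\ell+i\varphi=-\lambda\int_u^1\frac{1+e^{-2i\psi b}}{2b}\,db=\lambda\ln u+\tfrac\lambda2\big[E(2\psi)-E(2\psi u)\big],$$

because $E(a)=\int_0^a(1-e^{-ib})\,db/b$. This proves the trajectory formula.

The integral representation holds for either sign of $\psi$, and gives the conjugation identity and $|\gamma_\lambda|\le1$. Differentiating it yields

$$\partial_\psi\gamma_\lambda=i\lambda\,\gamma_\lambda\int_u^1e^{-2i\psi b}\,db,$$

which has modulus at most $\lambda$. At $u=0$, we have $\gamma_\lambda=0$ for all $\psi$. ∎

### B. Proof of Proposition 1

The function

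$$A(\eta):=\int_\eta^\psi\frac{\cos^2b}{b}\,db$$

is a decreasing bijection from $(0,\psi]$ onto $[0,\infty)$. Define $P$ by

$$P(A(\eta)):=\int_\eta^\psi\frac{\sin b\cos b}{b}\,db.$$

Then $P$ is continuous and $P(0)=0$. For $a>0$, its derivative $P'(a)=\tan A^{-1}(a)$ is positive and decreasing. Hence

$$\Phi_\lambda(\ell):=\lambda P(\ell/\lambda)=\int_0^\ell P'(b/\lambda)\,db$$

is continuous and nondecreasing in both $\ell$ and $\lambda$.

Take any admissible gains and put $a(t):=A(\eta(t))$. By (12), $\dot a=\kappa_\omega\cos^2\eta$, so $\lambda_1\dot a\le\dot\ell\le\lambda_2\dot a$. Thus $\ell/\lambda_2\le a\le\ell/\lambda_1$. For $t>0$ we also have $\dot\varphi=P'(a)\dot\ell$, and therefore

$$P'(\ell/\lambda_1)\,\dot\ell\le\dot\varphi\le P'(\ell/\lambda_2)\,\dot\ell.$$

Integration gives

$$\Phi_{\lambda_1}(\ell(t))\le\varphi(t)\le\Phi_{\lambda_2}(\ell(t)). \tag{14}$$

Taking $\lambda_1=\lambda_2=\lambda$ shows that the constant-gain trajectory is the curve $\varphi=\Phi_\lambda(\ell)$, $\ell\ge0$. The intermediate value theorem in $\lambda$ then gives

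$$F(\psi)=\{0\}\cup\big\{e^{-\ell+i\varphi}:\ \ell\ge0,\ \Phi_{\lambda_1}(\ell)\le\varphi\le\Phi_{\lambda_2}(\ell)\big\}. \tag{15}$$

By (14), every admissible motion stays in $F(\psi)$. By Lemma 1, every nonzero point of $F(\psi)$ is visited with constant gains. Finally, points for which both inequalities on $\varphi$ in (15) are strict are interior points, which proves the boundary claim. ∎

We record a consequence for later use:

$$0\le\varphi\le\Phi_{\lambda_2}(\ell)\quad\Longrightarrow\quad e^{-\ell+i\varphi}\in\mathrm{conv}\,\Gamma(\psi). \tag{16}$$

Indeed, $\varphi=\Phi_{\lambda_2}(\ell_0)$ for some $\ell_0\in[0,\ell]$. The point thus lies between $0\in\Gamma(\psi)$ and $e^{-\ell_0+i\varphi}\in\Gamma(\psi)$. In particular, $F(\psi)\subseteq\mathrm{conv}\,\Gamma(\psi)$.

### C. Proof of Proposition 2

Put $\beta:=\frac\lambda2\mathrm{Si}(2\psi)>0$, so that $\Theta=\psi+\beta$. By Lemma 1, $\varphi$ increases from $0$ to $\beta$, and $\alpha$ increases from $\pi-\psi$ to $\pi+\beta$.

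Suppose $\Theta<\pi$. For $t_0\in\{0,\infty\}$, consider

$$t\mapsto\mathrm{Im}\big(e^{-i\alpha(t_0)}(w(t)-w(t_0))\big).$$

This function vanishes at $t_0$. By (13), its derivative for $t>0$ has the sign of $\sin(\alpha(t)-\alpha(t_0))$, so the function is nonnegative. The trajectory therefore lies to the left of both directed heading lines. It also lies in the closed upper half-plane, since $0\le\varphi<\beta<\pi$. These three half-planes intersect in the required triangle, which has base $[0,1]$ and base angles $\beta$ and $\psi$.

Suppose $\Theta\ge\pi$. If $\sin\Theta=0$, the heading lines are parallel and distinct, so $\hat x$ does not exist. Otherwise they meet at

$$\hat w=\frac{\sin\psi}{\sin\Theta}\,e^{i\beta}.$$

Assume that $\mathrm{conv}(0,1,\hat w)$ contains the trajectory. The trajectory enters the open upper half-plane, so $\mathrm{Im}\,\hat w>0$. It then never enters the open lower half-plane, so $\beta\le\pi$. It follows that $\pi<\Theta\le\frac{3\pi}2$ and $\mathrm{Im}\,\hat w=\sin\psi\sin\beta/\sin\Theta\le0$, a contradiction.

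The maximum of $|\Theta|$ over all states is $\frac\pi2+\frac\lambda2\mathrm{Si}(\pi)$, which gives the threshold. The last claim follows from (16). ∎

### D. Proof of Lemma 2

Minimality follows from $\Gamma(\psi)\subseteq F(\psi)\subseteq\mathrm{conv}\,\Gamma(\psi)$.

On the stated arc, $\alpha$ increases strictly within $[\frac\pi2,\frac{3\pi}2]$. Thus $\mathrm{Re}\,w$ decreases while the slope $\tan\alpha$ increases, and the arc is the graph of a concave function $g$. Since $0\le\varphi=\alpha-\pi+\eta\le\pi$ there, $g\ge0$.

The right-hand side $K'$ of (7) is therefore the convex hull of the arc and its reflection. It remains to show that any further part of $\Gamma(\psi)$ lies in $K'$.

Suppose the arc ends at $w_e\neq0$ with heading error $\eta_e$, and put $h:=|w_e|\sin\eta_e$. At this point $\varphi=\frac\pi2+\eta_e$, so $a_0=-h$. By (13), each tangent line of the arc has the origin on its left at distance

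$$\mathrm{Im}(-e^{-i\alpha}w)=|w|\sin\eta\ge h.$$

Hence the disk $hB$ lies below every nonvertical tangent of $g$. It also lies in the strip $a_0\le\mathrm{Re}\,w\le1$, so $hB\subseteq K'$ by symmetry. By (5), the rest of the trajectory lies in $\mathrm{conv}(\{w_e\}\cup hB)\subseteq K'$. ∎

### E. Proof of Proposition 3

*Exactness and inclusion order.* Since $\mathcal M_F\subseteq\mathcal M_K$, definition (8) gives item 1 and $\mathcal M_F\subseteq\mathcal M_\delta\subseteq\mathcal M_K$. The cone and the diamond are convex and symmetric about the goal line. They contain the trajectory with ratio $\lambda_2$, by (5) and Proposition 2 respectively. Hence they contain $\mathcal M_K$.

*Positive inclusion and radial decay.* Admissibility is preserved by time shifts and concatenation. It therefore suffices to compare times $0$ and $t$, and Proposition 1 gives $\mathcal M_F(t)\subseteq\mathcal M_F(0)$.

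For $\mathcal M_K$, write $w(t)=e^{-\ell+i\varphi}$, where $\varphi\ge0$. Take a nonzero point $e^{-\ell'+i\varphi'}$ of $\Gamma(\eta(t))$, with $\varphi'\ge0$ the angle accumulated along that curve. Apply (14) to the motion that switches to constant gains of ratio $\lambda_2$ at time $t$. This gives

$$|\varphi\pm\varphi'|\le\varphi+\varphi'\le\Phi_{\lambda_2}(\ell+\ell').$$

By (16) and symmetry, both points $w(t)e^{-\ell'\pm i\varphi'}$ lie in $K(\psi)$. Taking convex hulls gives $w(t)K(\eta(t))\subseteq K(\psi)$, that is, $\mathcal M_K(t)\subseteq\mathcal M_K(0)$.

The radius $rW\tau$ is nonincreasing along the motion, so (8) gives $\mathcal M_\delta(t)\subseteq\mathcal M_\delta(0)$. All three sets lie in $x^*+r(t)B$, and $r(t)\to0$.

*Lipschitz continuity.* We first prove a general estimate. Let $S\subseteq K$ and $S'\subseteq K'$ be nonempty compact sets with $K,K'$ convex, and let $\rho,\rho'\ge0$. Then

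$$d_H\big(K\cap(S+\rho B),\,K'\cap(S'+\rho'B)\big)\le d_H(K,K')+d_H(S,S')+|\rho-\rho'|. \tag{17}$$

To see this, take $y$ in the first set and $a'\in S'$ with $|y-a'|\le\rho+d_H(S,S')$. Let $y'$ be the projection of $y$ onto $K'$. Then $|y-y'|\le d_H(K,K')$, and $|y'-a'|\le|y-a'|$ because $a'\in K'$. Moving $y'$ towards $a'$ by at most $d_H(S,S')+|\rho-\rho'|$ brings it into $a'+\rho'B$ without leaving $K'$. Exchanging the two sets completes the proof of (17).

Now write $\mathcal M_\delta=x^*+zN(\psi)$, where

$$N(\psi):=K(\psi)\cap\big(F(\psi)+W\tau(\psi)B\big)\subseteq B.$$

By Lemma 1, both $F$ and $K$ are $\lambda_2$-Lipschitz in $\psi$, since taking convex hulls does not increase $d_H$. By (17), $N$ is $L$-Lipschitz on $[-\frac\pi2,\frac\pi2]$. The definition of $W$ gives $N(\frac\pi2)=K(\frac\pi2)=N(-\frac\pi2)$. Hence $N$ is $L$-Lipschitz on the circle $\mathbb R/\pi\mathbb Z$.

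Assume $0<r\le r'$, the case $r=0$ being immediate. Let $\vartheta\in[0,\pi]$ be the angle between $z$ and $z'$. On the circle, $\psi$ and $\psi'$ are at distance at most $\vartheta+|\theta-\theta'|$. Therefore

$$d_H\big(zN(\psi),z'N(\psi')\big)\le rL\big(\vartheta+|\theta-\theta'|\big)+|z-z'|.$$

Since $|z-z'|\ge2r\sin(\vartheta/2)\ge2r\vartheta/\pi$, this proves (9). ∎

### F. Proof of Proposition 4

For $\psi=\frac\pi2$ and small $\ell>0$, we have $0<\Phi_{\lambda_1}(\ell)\le\Phi_{\lambda_2}(\ell)<\pi$. By (15), $F(\frac\pi2)$ meets the circle $|w|=e^{-\ell}$, and does so only in the open upper half-plane. It thus does not contain its mirror image, so $W_0>0$.

*Item 1.* Use coordinates in which $x^*=0$ and $x=1$, and assume $\psi\ge0$ by symmetry. Let $\theta_0$ be a sideways orientation at distance $\frac\pi2-\psi$ from $\theta$. As the orientation approaches $\theta_0$ from its two sides, the heading error tends to $\frac\pi2$ and to $-\frac\pi2$. By continuity of $\mathcal M$ and $F$,

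$$\mathcal M(x,\theta_0)\supseteq F(\tfrac\pi2)\cup F(-\tfrac\pi2).$$

Choose $y\in F(-\frac\pi2)$ with $\mathrm{dist}(y,F(\frac\pi2))=W_0$. The set $\mathcal M(x,\theta)$ contains a point $y'$ with $|y-y'|\le L(\frac\pi2-\psi)$. Since $F$ is $\lambda_2$-Lipschitz,

$$\mathrm{dist}(y',F(\psi))\ge W_0-(L+\lambda_2)(\tfrac\pi2-\psi).$$

For a $\delta$-exact prediction, the left-hand side vanishes at $\psi=\frac\pi2-\delta$, which gives the bound on $L$.

*Item 2.* We expand the exact range mainly along short segments towards its mirror image. For $\xi=(\lambda,u)\in\Lambda\times[0,1]$, write $\gamma(\psi;\xi):=\gamma_\lambda(\psi,u)$, and let

$$Z:=\big\{(\xi,\xi'):\ |\gamma(\tfrac\pi2;\xi)-\gamma(-\tfrac\pi2;\xi')|\le W_0\big\}.$$

This compact relation is symmetric, by conjugation. Every $\xi$ has a partner, by the definition of $W_0$. Set

$$S(\psi):=\big\{(1-b)\gamma(\psi;\xi)+b\,\gamma(-\psi;\xi'):\ (\xi,\xi')\in Z,\ 0\le b\le\tau(\psi)\big\},$$

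$$\tilde N(\psi):=K(\psi)\cap\big(S(\psi)+2\lambda_2\delta\,\tau(\psi)B\big).$$

The prediction is $x^*+z\tilde N(\psi)$. We have $F\subseteq S\subseteq\tilde N\subseteq K$, and $\tilde N=F$ where $\tau=0$. This gives exactness, the inclusion order and radial decay.

For $|\psi|\ge\frac\pi2-\delta$, the two endpoints in the definition of $S(\psi)$ are at distance at most $W_0+2\lambda_2\delta$. They are $\lambda_2$-Lipschitz in $\psi$, and $\tau$ is $1/\delta$-Lipschitz. So $S$ has Lipschitz constant $W_0/\delta+3\lambda_2$ on each of these two end intervals, and constant $\lambda_2$ between them. By (17), $\tilde N$ has Lipschitz constant $W_0/\delta+6\lambda_2$. Symmetry of $Z$ gives $\tilde N(\frac\pi2)=\tilde N(-\frac\pi2)$, and (9) follows as in Appendix I-E.

For positive inclusion, we must show $w\tilde N(\eta)\subseteq\tilde N(\psi)$, where $w=w(t)$ and $\eta=\eta(t)$. If $\tau(\eta)=0$, this follows from $wF(\eta)\subseteq F(\psi)$.

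Otherwise the heading error is at least $\frac\pi4$ on $[0,t]$, so it exceeds its own cosine there. By (13), $|\dot w|\le-\lambda_2\dot\eta$ on this interval, and hence $|w-1|\le\lambda_2(\psi-\eta)$. Since $\tau(\eta)\le\tau(\psi)$, each point of $S(\eta)\subseteq B$ is within $\lambda_2(\psi-\eta)$ of the point of $S(\psi)$ with the same parameters. Consequently,

$$wS(\eta)\subseteq S(\psi)+2\lambda_2(\psi-\eta)B.$$

The claim now follows from $|w|\le1$, $\delta\tau(\eta)+\psi-\eta=\delta\tau(\psi)$, and $wK(\eta)\subseteq K(\psi)$.

*Item 3.* If $\frac{\lambda_2}2\mathrm{Si}(\pi)\le\pi$, then $F(\frac\pi2)$ lies in the closed upper half-plane. Let $a+ib\in K(\frac\pi2)$. By Lemma 2, $|b|\le g(a)$ and $a-ig(a)\in F(-\frac\pi2)$. For every $d\ge0$, we have $|b-d|\le g(a)+d$. Thus $a-ig(a)$ is at least as far as $a+ib$ from every point of $F(\frac\pi2)$, and $W\le W_0$. ∎

### G. Proof of Proposition 5

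We use normalized coordinates and the parameter $q=u^\lambda\in[0,1]$. By (6) and (13),

$$\Big|\frac{dw}{dq}\Big|=\frac{|w|\cos\eta}{q}\le e^{\lambda\,\mathrm{Cin}(\pi)/2}\le8^\lambda,$$

since $\mathrm{Cin}(\pi)\le\pi^2/4$. With $k=\lceil3\lambda+\log_2(1/\varepsilon)\rceil$, a parameter error of $2^{-k}$ thus changes the position by at most $\varepsilon$.

For a strictly monotone function on an open subinterval of $[0,1]$, two interior values determine the direction of monotonicity. Then $k$ bisection steps return a closed *bracket* of length at most $2^{-k}$ outside which the function has no zero.

Let $\alpha_Y$ be the direction of $Y$, chosen arbitrarily if $Y$ is a point. A closest point of the arc to $Y$ is an endpoint of the arc, or satisfies one of the following:

- (a) Its tangent is parallel to $Y$.
- (b) It lies on the line through $Y$.
- (c) The function $f_y:=\mathrm{Re}(e^{-i\alpha}(w-y))$ vanishes there for an endpoint $y$ of $Y$.

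We cover all such points by brackets.

By (12) and (13), the radius of curvature is

$$R=\frac{\lambda|w|\cos\eta}{\eta+\lambda\sin\eta\cos\eta}.$$

Using $d\ln|w|/d\eta=\lambda\cos^2\eta/\eta$, we obtain

$$(\eta+\lambda\sin\eta\cos\eta)\,\frac{d\ln R}{d\eta}=\lambda^2\,\frac{\sin\eta}{\eta}\cos^3\eta-\eta\tan\eta-1. \tag{18}$$

The right-hand side is strictly decreasing on $(0,\frac\pi2)$, so one bisection brackets its only possible zero.

Put $m=\lceil\Theta/\pi\rceil$. The monotone angle $\alpha$ takes at most $m$ values in $\alpha_Y+\pi\mathbb Z$ in the interior of the arc. Thus at most $m$ further bisections bracket all points of type (a). Removing the brackets found so far leaves at most $m+2$ open intervals.

Fix one of these intervals, and let primes denote derivatives in $\alpha$. Neither $c:=\sin(\alpha-\alpha_Y)$ nor $R'$ vanishes on it. Since $w'=Re^{i\alpha}$, the signed distance to the line through $Y$ has derivative $Rc$. One bisection therefore handles (b).

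For (c), direct differentiation gives

$$f_y'=R+\mathrm{Im}\big(e^{-i\alpha}(w-y)\big),\qquad f_y''+f_y=R'.$$

The explicit function $V:=f_y'c-f_yc'$ thus satisfies

$$V'=R'c,\qquad (f_y/c)'=V/c^2.$$

So $V$ is strictly monotone, and one bisection brackets its possible zero. On each side of that bracket, $f_y/c$ is strictly monotone. Two more bisections then cover the remaining zeros of $f_y$.

Each interval needs at most $1+2\cdot3=7$ bisections, for a total of at most $m+1+7(m+2)\le8(m+2)$. Every closest point is an endpoint of the arc or has its parameter in a bracket. The minimum of $\mathrm{dist}(w,Y)$ over the endpoints of the arc and of all brackets therefore exceeds the true distance by at most $\varepsilon$. ∎

### H. Proof of Proposition 6

Here $\psi$ denotes the current heading error relative to the moving goal.

*Regularity of the safety level.* Regard (10) first as a function of independent variables $x^*$, $z$ and $\psi$. Its Lipschitz constants in these variables are at most $1$, $1+W\le2$ and $rL$, respectively. At $\psi=\pm\frac\pi2$, we have $\mathcal M_K\subseteq\mathcal M_F+rWB$, so $\sigma=\mathrm{dist}(\mathcal M_K,\mathcal O)$ for both signs.

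The last step of Appendix I-E now shows that $\sigma$ is locally Lipschitz in $(x,\theta,x^*)$, and $C$-Lipschitz in the goal. By Proposition 3, it is nondecreasing along every admissible motion with a fixed goal.

*Safety.* Take a time $t$ at which the differential equations hold and $\sigma$ is differentiable. Almost every time has this property. Freeze the goal and the gains at their values at $t$. After a time $h\downarrow0$, the frozen motion and the actual robot state differ by $o(h)$. Hence

$$\sigma(t+h)\ge\sigma(t)-C\,|s(t+h)-s(t)|-o(h).$$

Equation (11) keeps $s\le s_{\max}$ and gives $0\le\dot s\le\kappa_\sigma\sigma$. Thus $\dot\sigma\ge-C\kappa_\sigma\sigma$ almost everywhere. The clearance bound follows because $\sigma(0)=\mathrm{dist}(p(0),\mathcal O)$ and $\sigma\le\mathrm{dist}(x,\mathcal O)$.

*Convergence.* The parameter $s$ increases to a limit $s_\infty$, so $\dot s$ is integrable. Almost everywhere,

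$$\dot r\le-\kappa_vr\cos^2\psi+\dot s.$$

Thus $r-s$ is nonincreasing and bounded below, and $r$ converges. Suppose its limit is positive. Then $\kappa_v\cos^2\psi$ is integrable.

For large $t$, a continuous branch $\chi$ of $\arg z-\theta$ satisfies $|\dot\chi+\kappa_\omega\psi|\le\dot s/r$. Since $|\psi|=\mathrm{dist}(\chi,\pi\mathbb Z)$, it follows that

$$\frac{d|\psi|}{dt}\le-\kappa_\omega|\psi|+\frac{\dot s}{r}\quad\text{almost everywhere}.$$

This also holds on the set where $\chi\in\frac\pi2\mathbb Z$, because there both $\dot\chi$ and $d|\psi|/dt$ vanish almost everywhere. So $\kappa_\omega|\psi|$ is integrable. The inequalities $1\le\cos^2\psi+|\psi|$ and $\kappa_\omega\le\kappa_v/\lambda_1$ now make $\kappa_\omega$ integrable, contrary to admissibility.

Hence $r\to0$ and $\sigma\to\mathrm{dist}(p(s_\infty),\mathcal O)>0$. If $s_\infty<s_{\max}$, then $\dot s$ has a positive limit by (11), which is impossible. Therefore $s\to s_{\max}$ and $x\to p(s_{\max})$. ∎

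## Appendix II: Directional Unicycle Control & Prediction

The forward-only controller of [1, App. II] uses the heading error $\psi_f\in[-\pi,\pi]$, defined by $\psi_f\equiv\arg(x^*-x)-\theta\pmod{2\pi}$. It agrees with (2) when $|\psi_f|\le\frac\pi2$. Otherwise it turns in place, with $v=0$ and $\omega=\kappa_\omega\psi_f$.

Let $\bar\psi$ be $\psi_f$ clipped to $[-\frac\pi2,\frac\pi2]$. By Proposition 1, the exact range under admissible gains is $x^*+zF(\bar\psi)$. It now jumps at $\psi_f=\pm\pi$, so the whole taper can be placed in the phase where the robot turns in place:

$$\mathcal M_f:=x^*+z\Big[K(\bar\psi)\cap\Big(F(\bar\psi)+W\max\big\{0,\tfrac2\pi|\psi_f|-1\big\}B\Big)\Big].$$

While the robot turns in place, $z$ and $\bar\psi$ are constant and the inflation radius decreases. Afterwards, $\mathcal M_f=\mathcal M_F$. Proposition 3 thus gives positive inclusion and radial decay.

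The bracketed set equals $K(\frac\pi2)$ at both $\psi_f=\pm\pi$. By (17), it is Lipschitz on $\mathbb R/2\pi\mathbb Z$ with constant $L=2\lambda_2+2W/\pi$, and (9) follows as before. The forward-only robot therefore has a locally Lipschitz, positively inclusive prediction that is exact at every state with nonzero linear velocity. The backward-only case follows by replacing $\theta$ with $\theta+\pi$ and $v$ with $-v$.
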